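# The smallest attainable bias of a Kronecker correlation estimator for Gaussian and non-Gaussian responses in crossover designs with repeated measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Cruz, Melo and Martinez (2022) model the correlation in a crossover design with repeated measures as $\Psi\otimes R_1(\alpha)$, and state that an estimator of the same form is consistent and asymptotically unbiased. We determine how small the bias of such an estimator can be. For exchangeable, Toeplitz, unstructured and antedependence $R_1$, the minimax bias with $n$ units is $e^{-\Theta(n)}$ for normal and binomial margins, $e^{-\Theta(\sqrt n\log n)}$ for Poisson margins, and $e^{-\Theta(\sqrt n)}$ for gamma, inverse Gaussian and negative binomial margins. These rates are attained by a positive definite Kronecker product that has the efficient limit law of the moment model. For autoregressive $R_1$ with at least three measurements per period, the minimax bias is $\Theta(1/n)$. A convexity condition on $R_1$ separates the two behaviours. We also characterize the attainable first-order pairs of bias and mean squared error.

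## 1. Introduction

In a crossover experiment each unit receives several treatments in succession, and it is often measured many times under each one. The responses of a unit are then dependent both within and between periods. Cruz, Melo and Martinez (2022) discuss two examples: an arterial pressure trial with three periods of ten measurements, and a dairy cattle trial with two periods of three measurements. They analyse such data by generalized estimating equations (GEE; Liang and Zeger, 1986), with a correlation matrix that is the Kronecker product of a between-period factor $\Psi$ and a within-period factor $R_1(\alpha)$. Their Theorem 3.1 states that an estimator $\hat\Psi\otimes R_1(\hat\alpha)$ is asymptotically unbiased and consistent. It gives no rate, limit law or optimality property.

The error of Kronecker estimators has been studied extensively. Srivastava et al. (2008) treated Gaussian likelihood inference, and Hafner et al. (2020) and McCormack and Hoff (2023) obtained limit laws and efficiency results. Franks et al. (2021) and He and Cheng (2026) proved finite-sample bounds for Gaussian data. As for bias, Olkin and Pratt (1958) found an exactly unbiased estimator of a correlation under joint normality. Preisser et al. (2008) and Li (2020) gave finite-sample corrections for correlation parameters in GEE. Touloumis (2026) removed the leading bias term of GEE regression estimators, and Kosmidis and Lunardon (2020) obtained bias $O(n^{-3/2})$ for general estimating functions.

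Corrections of arbitrary or growing order exist for smooth functions of a mean (Jiao and Han, 2020; Zhou et al., 2021; Chang and Kuchibhotla, 2026). Exponential accuracy for analytic functions of a Bernoulli parameter goes back at least to Nacu and Peres (2005). On the other hand, Hoeffding (1984) and Somekh-Baruch et al. (2016) showed that a restriction on the range of an estimator can rule out exact unbiasedness.

These results do not settle the problem for an estimator of the form $\hat\Psi\otimes R_1(\hat\alpha)$. Correcting each entry of the matrix destroys the product form. Correcting each factor leaves the bias $\operatorname{Cov}(\hat\psi,\hat\alpha)$, in general of order $1/n$, in the entries $\hat\psi\hat\alpha$. In this paper we find the minimax bias under the product constraint, its dependence on the response family and on $R_1$, and the exact cost in mean squared error of attaining it when $R_1$ is affine.

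Section 2 describes the model. Section 3 constructs the estimator and states the results, and Section 4 applies them to particular designs. Section 5 concludes. The proofs are in the appendices.

## 2. Crossover designs with repeated measures

The design has $S$ sequences, $P\ge2$ periods and $L\ge2$ measurements per period, all fixed. Sequence $s$ has $n_s$ units, with $n=\sum_s n_s\to\infty$ and $n_s/n\to\pi_s>0$. Let $Y_{sijk}$ be measurement $k$ in period $j$ on unit $i$ of sequence $s$. The vectors $Y_{si}\in\mathbb R^{PL}$ are independent with laws $Q_s$, and we write $Q=(Q_1,\dots,Q_S)$. The model is

$$
EY_{sijk}=\mu_{sjk},\quad g(\mu_{sjk})=x_{sjk}^T\beta,\quad \operatorname{Var}Y_{sijk}=\phi V(\mu_{sjk}),\quad \operatorname{Corr}(Y_{si})=R(\xi)=\Psi\otimes R_1(\alpha). \tag{1}
$$

The vector $x_{sjk}$ codes period, time, treatment and carryover effects. The matrix $\Psi$ is any positive definite correlation matrix, $\psi$ lists its entries above the diagonal, and $\xi=(\psi,\alpha)$. We put $\theta=(\beta,\phi,\xi)$, omitting $\phi$ when it is known. Two conditions are assumed throughout.

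**(C1)** The design matrix has full column rank and a constant column. The functions $g$ and $V$ are real analytic on the open interval of possible means, where $g'\ne0$ and $V>0$.

**(C2)** The map $R_1$ is real analytic from a connected open set $\mathcal A\ni0$ into the positive definite correlation matrices, and $R_1(0)=I$. Each coordinate of $\alpha$ is an entry of $R_1(\alpha)$ in a fixed position.

Thus $\xi$ ranges over a bounded open set $\Xi$, and $\psi_a$, $\alpha_b$ and $\psi_a\alpha_b$ are all entries of $R(\xi)$.

Fix a compact set $K$ of parameters, a constant $A$, and one of the functions $h$ in Table 1. Put $\lambda_n=h(\sqrt n)$. Let $\mathcal Q$ be the class of laws that satisfy (1) with $\theta\in K$ and

$$
E\exp\{h(|Y_{sijk}|)/A\}<2\qquad\text{for all }s,j,k. \tag{2}
$$

In the binary case the responses are also required to lie in $\{0,1\}$.

| Marginal family | $h(t)$ | Order of $\lambda_n$ |
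|---|---|---|
| binary, binomial, normal | $t^2$ | $n$ |
| Poisson | $t\log(1+t)$ | $\sqrt n\log n$ |
| gamma, inverse Gaussian, negative binomial with known index | $t$ | $\sqrt n$ |

*Table 1. Tail functions and bias exponents. For the discrete families $\phi=1$.*

Let $\mathcal E$ be the class of laws that satisfy (1) with $\theta\in K$ and whose univariate margins belong to a given family of the table. This is the setting of Cruz et al. (2022). We take $A$ large enough that $\mathcal E\subset\mathcal Q$. Any other exponential dispersion family satisfies (2) with $h(t)=t$ and large $A$, because its moment generating function is finite near zero. The lower bounds over $\mathcal E$ use one more condition.

**(C3)** The interior of $K$ contains a point at which all means are equal and $\xi=0$.

Let $T(y)$ list the coordinates $y_a$ and the products $y_ay_b$, $a\le b$, with the squares omitted in the binary case. By (1), $m_s(\theta)=ET(Y_{si})$ is a known analytic function. Put $m=(m_1,\dots,m_S)\in\mathbb R^d$, $G=\partial m/\partial\theta^T$ and $\Omega_s=\operatorname{Var}T(Y_{si})$.

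Fix $B>1$, as large as desired. We call $Q\in\mathcal Q$ *regular* if $\theta$ is interior to $K$ and the eigenvalues of every $\Omega_s$ lie in $[1/B,B]$. For such a law define

$$
W_0=\operatorname{diag}(\pi_s\Omega_s^{-1}),\qquad \mathcal I=G^TW_0G,\qquad \Sigma=\text{the $\xi$-block of }\mathcal I^{-1}.
$$

This $\Sigma$ is the efficiency bound of the moment model (Chamberlain, 1987). It is the limiting covariance of optimally weighted second-order GEE (Prentice and Zhao, 1991).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the largest absolute entry, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_*$ for the sum of singular values. Also $\langle H,M\rangle=\operatorname{tr}(H^TM)$. Positive constants $c,C$ do not depend on $n$, and in upper bounds they do not depend on $Q\in\mathcal Q$. Inequalities are asserted for all large $n$.

## 3. Kronecker correlation matrix

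A *Kronecker estimator* is a matrix $R(\hat\xi)=\hat\Psi\otimes R_1(\hat\alpha)$, where $\hat\xi$ is a possibly randomized statistic with values in $\Xi$. Its bias is $b_n(Q)=E_QR(\hat\xi)-R(\xi)$.

The estimator printed as equation (9) in the arXiv version of Cruz et al. (2022) needs a correction before rates can be discussed. It is $\hat\psi_{jj'}=\operatorname{tr}\{R_1(\hat\alpha)C_{jj'}\}$, where $C_{jj'}$ is the sample cross-covariance of the Pearson residuals of periods $j$ and $j'$. With $\phi=1$ and consistent $\hat\beta,\hat\alpha$, we have $C_{jj'}\to\psi_{jj'}R_1$. Hence $\hat\psi_{jj'}\to\psi_{jj'}\operatorname{tr}(R_1^2)$, and $\operatorname{tr}(R_1^2)\ge L$. Replacing $R_1(\hat\alpha)$ by $R_1(\hat\alpha)^{-1}/L$ restores consistency. Our proofs do not use that theorem.

The attainable bias depends on the following property. We call $\alpha$ *inner* if $R_1(\alpha)$ lies in the relative interior of the convex hull of $R_1(\mathcal A)$. By the supporting hyperplane theorem, this means that every function

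$$
a\mapsto\langle H,R_1(a)-R_1(\alpha)\rangle \tag{3}
$$

that is nonnegative on $\mathcal A$ vanishes identically.

If $R_1$ is affine in each coordinate separately, then (3) is harmonic, so every $\alpha$ is inner by the minimum principle. This covers the independence, exchangeable, banded, Toeplitz and unstructured matrices, which are affine. It also covers first-order antedependence, with entries $\alpha_k\cdots\alpha_{k'-1}$. For AR(1) with $L\ge3$ no $\alpha$ is inner, since $(a-\alpha)^2$ has the form (3).

Our estimator is built in three steps.

**Step 1: an efficient function of the moments.** Given a vector $t\in\mathbb R^d$ of moments, compute $\beta$ by least squares from the link-transformed first moments. Then compute $\phi$ from one variance, and $\xi$ from the corresponding covariances in sequence 1. This defines an analytic map $\theta^0(t)$ near $m(K)$ with $\theta^0(m(\theta))=\theta$.

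Set aside $\lfloor\sqrt{n_s}\rfloor$ units of each sequence. Let $\Omega_s^0$ be their sample covariance matrix of $T$, with eigenvalues clipped to $[1/B,B]$. Put $W=\operatorname{diag}\{(n_s/n)(\Omega_s^0)^{-1}\}$, and let $\xi_W(t)$ be the $\xi$-part of

$$
\theta^0(t)+(G^TWG)^{-1}G^TW\{t-m(\theta^0(t))\},\qquad G=G(\theta^0(t)). \tag{4}
$$

**Step 2: a series correction.** Let $T_{si}=T(Y_{si})$, $1\le i\le N_s$, come from the remaining units, and let $\bar T\in\mathbb R^d$ stack their sequence means. For a polynomial $p$ on $\mathbb R^d$, let $\mathcal U[p]$ be the U-statistic that estimates $p(m)$ without bias. The map $\mathcal U$ is linear and $\mathcal U[1]=1$. On a monomial in the coordinates of sequence $s$,

$$
\mathcal U[t_{s,a_1}\cdots t_{s,a_l}]=\frac{(N_s-l)!}{N_s!}\sum_{i_1,\dots,i_l\text{ distinct}}T_{si_1,a_1}\cdots T_{si_l,a_l}. \tag{5}
$$

For a monomial involving several sequences, the corresponding expressions are multiplied.

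For an analytic function $F$ on $\Xi$, let $f_{l,a}$ be the Taylor polynomial of degree $l$ at $a$ of $f=F\circ\xi_W$. With a small constant $\kappa>0$, define

$$
\tilde F=\mathcal U[f_{J,\bar T}],\qquad J=\lfloor\kappa\lambda_n\rfloor, \tag{6}
$$

where the coefficients are held fixed when $\mathcal U$ is applied. This is a multi-sample form of the expansion of Zhou et al. (2021). Applied entrywise to $\xi$, $R(\xi)$ and $\psi\alpha^T$, it gives $\tilde\xi$, $\tilde R$ and $\tilde M$.

**Step 3: return to a Kronecker product.** In general $\tilde R$ is not a Kronecker product. We draw $\hat\xi$ so that $R(\hat\xi)$ has conditional mean $\tilde R$ given the data.

*Rule A, for affine $R_1$.* Take a singular value decomposition $D=\tilde M-\tilde\psi\tilde\alpha^T=\sum_l\sigma_lu_lv_l^T$. Let $\hat\xi$ equal each of the points

$$
\tilde\xi\pm\sigma_l^{1/4}(u_l,v_l)
$$

with probability $\sigma_l^{1/2}/2$, and let $\hat\xi=\tilde\xi$ otherwise. Random signs were used for unbiased rank-one and Kronecker approximation by Ollivier et al. (2015) and Benzing et al. (2019).

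*Rule B, for other $R_1$.* Choose $\eta>0$ and finitely many $x_l\in\Xi$ such that $\Pi=\operatorname{conv}\{R(x_l)\}$ contains every point of the affine hull of $R(\Xi)$ within $\|\cdot\|$-distance $2\eta$ of $\{R(\xi):\theta\in K\}$. Appendix B shows that this is possible under the hypothesis of Theorem 3.1. Put $\Delta=\tilde R-R(\tilde\xi)$. If $\Delta\neq0$, write

$$
R(\tilde\xi)+\eta\Delta/\|\Delta\|=\sum_lw_lR(x_l),
$$

using the convex weights of least Euclidean norm. Let $\hat\xi=x_l$ with probability $w_l\|\Delta\|/\eta$, and let $\hat\xi=\tilde\xi$ otherwise.

We set $\hat\xi=0$ whenever an operation is undefined, a candidate point is outside $\Xi$, or the probabilities sum to more than one.

**Theorem 3.1.** *Suppose that $\alpha$ is inner for every $\theta\in K$, and that $\kappa$ is small enough.*

1. *The estimator $\hat\Psi\otimes R_1(\hat\alpha)$ constructed above satisfies*
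$$
\sup_{Q\in\mathcal Q}\|b_n(Q)\|\le e^{-c\lambda_n},\qquad \sup_{Q\in\mathcal Q}E_Q|\hat\xi-\xi|^2\le C/n .
$$
2. *At every regular law, $\sqrt n(\hat\xi-\xi)\to N(0,\Sigma)$ in distribution.*
3. *Under (C3), for each family in Table 1, every estimator $\hat R$ with entries in $[-1,1]$ satisfies*
$$
\sup_{Q\in\mathcal E}\|E_Q\hat R-R(\xi)\|\ge e^{-C\lambda_n}.
$$

*Proof.* See Appendix B. ∎

Hence the minimax bias of Kronecker estimators is $e^{-\Theta(\lambda_n)}$ over both $\mathcal E$ and $\mathcal Q$. Part 3 does not conflict with Olkin and Pratt (1958), because normal margins do not imply joint normality. Without the convexity condition, only polynomial rates are possible.

**Theorem 3.2.**

1. *If $\alpha$ is not inner at some regular law, every Kronecker estimator satisfies $\sup_{\mathcal Q}\|b_n(Q)\|\ge n^{-C}$.*
2. *For AR(1) with $L\ge3$, under (C3), the minimax bias of Kronecker estimators is $\Theta(1/n)$ over both $\mathcal E$ and $\mathcal Q$.*

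The last result gives exact constants at order $1/n$. Call a sequence of Kronecker estimators *stable* if its bias and $E|\hat\xi-\xi|^2$ are $O(1/n)$ uniformly over $\mathcal Q$. At a regular law put

$$
\Phi(x)=\big(R(x)-R(\xi),\ |x-\xi|^2\big),\qquad b^*=\tfrac12\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_bR(\xi).
$$

Let $\mathcal C$ be the closed convex cone generated by $\Phi(\Xi)$.

**Theorem 3.3.** *Let $Q$ be regular.*

1. *For any $R_1$, consider the subsequential limits of $\big(nb_n(Q),\,nE_Q|\hat\xi-\xi|^2\big)$ over all stable sequences. The closure of this set is $(b^*,\operatorname{tr}\Sigma)+\mathcal C$.*
2. *Every sequence of Kronecker estimators with $\sup_{\mathcal Q}\|b_n\|=o(1/n)$ satisfies*
$$
\liminf nE_Q|\hat\xi-\xi|^2\ge\operatorname{tr}\Sigma+2\|\Sigma_{\psi\alpha}\|_* .
$$
*For affine $R_1$, the estimator of Theorem 3.1 attains this value as a limit.*
3. *For AR(1) with $L\ge3$, the infimum of $\liminf n\|b_n(Q)\|$ over stable sequences is $\gamma_L(\alpha)\Sigma_{\alpha\alpha}$, where*
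$$
\gamma_L(\alpha)=\max\Big\{\tfrac12p''(\alpha):\ p(a)=\sum_{l=1}^{L-1}c_l(a^l-\alpha^l)\ge0\text{ on }[-1,1],\ \sum_l|c_l|\le1\Big\}.
$$
*In particular, $\gamma_L(\alpha)\ge\gamma_3(\alpha)=1/(1+2|\alpha|)$.*

*Proofs.* See Appendices C and D. ∎

The excess $2\|\Sigma_{\psi\alpha}\|_*$ is compatible with the efficient limit law, because Rule A places it on events of vanishing probability.

*Remark 1 (tuning).* The proofs restrict $\kappa$ only to make $J/n$ small. In the last two rows of Table 1 any $\kappa>0$ therefore works, and for affine $R_1$ the estimator then does not depend on $K$ or $A$.

*Remark 2 (randomization).* External randomness can be avoided by the device of von Neumann (1951). Pair the units of sequence 1 used in Step 2. The first responses in a pair differ with probability at least $c$, since their variance is bounded below and their fourth moment is bounded above. So, except with probability $e^{-cn}$, at least $cn$ pairs are untied. Given the unordered pairs, their orders are independent fair bits, and (6) does not depend on these bits. Using them to make the draw in Step 3 changes the law of $\hat\xi$ by at most $e^{-cn}$ in total variation.

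## 4. Application

We first evaluate the constants for jointly normal responses with unknown $\phi$. The normal scores are affine in $T$, so $\mathcal I$ is the Fisher information, and $\beta$ is orthogonal to the other parameters. The remaining block is one half of the matrix of traces of pairwise products of

$$
I/\phi,\qquad \Psi^{-1}\partial\Psi\otimes I,\qquad I\otimes R_1^{-1}\partial R_1 .
$$

Eliminating $\phi$ replaces $\Psi^{-1}\partial\Psi$ and $R_1^{-1}\partial R_1$ by their traceless parts, and the cross terms vanish. Thus $\Sigma_{\psi\alpha}=0$. For the exchangeable structure, which Cruz et al. (2022) selected in both experiments, exponentially small bias then has no first-order cost.

For AR(1), the same calculation gives

$$
\Sigma_{\alpha\alpha}=\frac{L(1-\alpha^2)^2}{P(L-1)\{L-(L-2)\alpha^2\}}.
$$

In the layout of the dairy cattle trial, with $P=2$ and $L=3$, the least first-order bias of a stable estimator is therefore

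$$
\frac{3(1-\alpha^2)^2}{4n(3-\alpha^2)(1+2|\alpha|)}.
$$

For binary responses the cost in Theorem 3.3 can be positive. Take $P=L=2$, all means equal to $1/2$, and $e_{jk}=2Y_{jk}-1$. Put

$$
U_1=\tfrac12(e_{11}e_{21}+e_{12}e_{22}),\quad U_2=\tfrac12(e_{11}e_{12}+e_{21}e_{22}),\quad U_3=\tfrac12(e_{11}e_{22}+e_{12}e_{21}).
$$

In every sequence use the probabilities $(1+2\psi U_1+2\alpha U_2+2\psi\alpha U_3)/16$, with $|\psi|,|\alpha|\le1/5$.

The $U_l$ have means $\psi,\alpha,\psi\alpha$, whose derivatives in $\beta$ vanish here. They are uncorrelated with the $e_{jk}$ and with the three corresponding differences of products, whose means have zero derivative in $\xi$. Hence $\Sigma$ is the covariance of $(U_1,U_2)$ after regression on $U_3-\alpha U_1-\psi U_2$. We have $EU_l^2=1/2$, and the product of any two of the $U_l$ is the third. It follows that

$$
\Sigma_{\psi\alpha}=-\frac{\psi\alpha}{2-6\psi^2-6\alpha^2+4\psi^2\alpha^2}.
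$$

When $\psi\alpha\ne0$, no Kronecker estimator has both uniform bias $o(1/n)$ and the efficient mean squared error.

## 5. Conclusions

The asymptotic unbiasedness of a Kronecker correlation estimator can be strengthened to an exponential or stretched exponential rate, together with an efficient limit law. The order of the exponent is optimal and is set by the response family. The within-period structure also matters. AR(1) forces a bias of order $1/n$, although the larger Toeplitz and antedependence structures do not.

The results have several limits. The constants $c$ and $C$ in the exponents are not matched. Efficiency refers to the moment model, and does not exploit higher marginal moments. The design may depend on a unit only through its sequence, or through finitely many strata, so continuous baseline covariates are not covered. Finally, the results are asymptotic, and we make no numerical claim for trials as small as the two in the introduction.

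## Appendix A. Auxiliary results

From now on $m=m(\theta)$ is the true moment vector, and $N=\min_sN_s\ge cn$. By (2), every moment of the responses is bounded uniformly over $\mathcal Q$.

Let $\Lambda=(G^TWG)^{-1}G^TW$, evaluated at $\theta$. The map (4) equals $\theta$ at $t=m$. Since $\Lambda G=I$, its derivative there is $(\theta^0)'+\Lambda\{I-G(\theta^0)'\}=\Lambda$. Let $\ell$ be the $\xi$-part of $\Lambda(\bar T-m)$. Then, for $f=F\circ\xi_W$,

$$
f(m)=F(\xi),\qquad \mathcal U[f_{1,m}]=F(\xi)+F'(\xi)\ell. \tag{7}
$$

The matrix $W$ is independent of the units used in Step 2, and it lies in a fixed compact set $\mathcal W$ of positive definite matrices. In particular $E|\ell|^4\le C/n^2$. At a regular law $W\to W_0$ in probability, so $\sqrt n\,\ell\to N(0,\Sigma)$.

The first lemma is a standard truncation argument.

**Lemma A.1.** *Fix $s$ and $\delta>0$. Let $X_i$, $i\le N_s$, be functions of $Y_{si}$ with $|X_i|\le C_0Z_i$, where $Z_i=\max(1,\|Y_{si}\|^2)$. Then $\Pr(|\bar X-E\bar X|>\delta)\le e^{-c\lambda_n}$.*

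*Proof.* Put $\bar h(x)=h(\sqrt x)$. By (2), $Ee^{\bar h(Z_i)/A}\le C$, so $\Pr(\max_iZ_i>n)\le Cne^{-\lambda_n/A}$. Let $X_i'=X_i1\{Z_i\le n\}$. Then $|EX_i'-EX_i|\le\delta/2$ for large $n$.

The ratio $\bar h(x)/x$ is nonincreasing, so $\lambda_nZ_i/n\le\bar h(Z_i)$ when $Z_i\le n$. For $|v|\le\lambda_n/(2AC_0n)$ this gives $|vX_i'|\le\bar h(Z_i)/(2A)$. From $e^x\le1+x+x^2e^{|x|}$ we obtain $Ee^{vX_i'}\le\exp(vEX_i'+Cv^2)$. Thus, for such $v>0$,

$$
\Pr(|\bar X'-E\bar X'|>\delta/2)\le2\exp\{-N_s(v\delta/2-Cv^2)\}.
$$

Take $v=c_1\lambda_n/n$ with $c_1$ small, and use $\lambda_n\le n$. ∎

Put $z_{si}=T_{si}-m_s$, and choose $\omega$ with $E\|z_{si}\|_1^2\le\omega^2$ throughout $\mathcal Q$. For a multi-index $\nu$ let $u_\nu=\mathcal U[(t-m)^\nu]$. Expanding the product shows that $u_\nu$ is given by (5) with $z_{si}$ in place of $T_{si}$. The second bound below is in the spirit of the inequalities for symmetric polynomials of Gopalan and Yehudayoff (2014) and Tao (2023).

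**Lemma A.2.** *Let $\delta>0$ and $J/N\le\min(1,\delta^2/\omega^2)$. There is an event $\mathcal G$, with $\Pr(\mathcal G^c)\le e^{-c\lambda_n}$, on which $\|\bar T-m\|\le\delta$, such that every $\nu$ of degree $1\le l\le J$ satisfies*

$$
Eu_\nu^2\le(\omega^2l/N)^l,\qquad |u_\nu|\le(e^2\delta)^l\ \text{ on }\mathcal G .
$$

*Proof.* The statistic $u_\nu$ is a product of independent factors, one for each sequence. It is therefore enough to treat a multi-index supported on one sequence $s$.

In that case $u_\nu$ is an average of $\binom{N_s}{l}$ symmetrized products, one for each set of $l$ units. These products are orthogonal and have second moments at most $\omega^{2l}$. The first bound follows from $\binom{N_s}l\ge(N_s/l)^l$.

For the second bound put $\varphi(x)=\min(x^2/2,2x)$. For complex $w$ we have $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$ and $|1+w|\le e^{|w|}$. Hence

$$
|1+w|\le\exp\{\operatorname{Re}w+\varphi(|w|)\}.
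$$

Let $\tau=\delta/\omega^2$ and $X_{si}=\varphi(\tau\|z_{si}\|_1)/\tau$. Then $EX_{si}\le\delta/2$ and $X_{si}\le2\|z_{si}\|_1$. Define

$$
\mathcal G=\{\|\bar z_s\|_1\le\delta\text{ and }\bar X_s\le\delta\text{ for all }s\}.
$$

Lemma A.1 bounds $\Pr(\mathcal G^c)$. Since $\varphi(vx)/v$ is nondecreasing in $v$, on $\mathcal G$ every complex vector $y$ with $\|y\|\le v\le\tau$ satisfies

$$
\Big|\prod_i(1+y^Tz_{si})\Big|\le e^{2vN_s\delta}.
$$

The coefficient of $y^\nu$ in this product is $\binom{N_s}l(l!/\nu!)u_\nu$. Cauchy's estimate with $v=l/(N_s\delta)\le\tau$ gives $|u_\nu|\le(l/N_s)^lv^{-l}e^{2l}=(e^2\delta)^l$. ∎

**Lemma A.3.** *Let $F$ be analytic on $\Xi$ and let $\varepsilon>0$. If $\delta$, and then $\kappa$, are small enough, then on $\mathcal G$ the statistic $\tilde F$ is defined and $|\tilde F-F(\xi)|\le\varepsilon$. Moreover, any random variable $X$ with $|X|\le C$ and $X=\tilde F$ on $\mathcal G$ satisfies*

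$$
|EX-F(\xi)|\le e^{-c\lambda_n},\qquad \big\|X-\mathcal U[f_{q,m}]\big\|_{L^2}\le Cn^{-(q+1)/2}\quad(q=1,2). \tag{8}
$$

*Proof.* The function $f$ is jointly analytic in $(t,W)$ near the compact set $m(K)\times\mathcal W$. So there are uniform constants $\rho,M$ such that $f$ extends holomorphically, with $|f|\le M$, to a neighbourhood of $\mathbb D(5\rho)$. Here $\mathbb D(r)=\{t\in\mathbb C^d:\|t-m\|\le r\}$.

For $a,t\in\mathbb D(\rho)$, the function $w\mapsto f(a+w(t-a))$ is holomorphic and bounded by $M$ on $|w|\le2$. Therefore

$$
|f(t)-f_{J,a}(t)|\le M2^{-J}. \tag{9}
$$

Take $\delta\le\rho/(2de^2)$. There are at most $d^l$ multi-indices of degree $l$. By Cauchy's estimate and Lemma A.2, on $\mathcal G$ all polynomials $p$ of degree at most $J$ simultaneously satisfy

$$
|\mathcal U[p]-p(m)|\le\sup_{\mathbb D(\rho)}|p|\sum_{l\ge1}\Big(\frac{de^2\delta}{\rho}\Big)^l\le\frac{2de^2\delta}{\rho}\sup_{\mathbb D(\rho)}|p|. \tag{10}
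$$

Let $F^*=\mathcal U[f_{J,m}]$. Conditioning on $W$ and using (7) gives $EF^*=F(\xi)$ exactly. Apply (9) and (10) to $f_{J,\bar T}-f_{J,m}$ and to $f_{J,m}$. On $\mathcal G$ this yields

$$
|\tilde F-F^*|\le4M2^{-J},\qquad |F^*-F(\xi)|\le4Mde^2\delta/\rho .
$$

The first assertion follows by taking $\delta$ small.

Now take $\kappa$ so small that also $d\omega\sqrt{J/N}\le\rho/2$. For $q=0,1,2$, Lemma A.2 gives

$$
\|F^*-\mathcal U[f_{q,m}]\|_{L^2}\le M\sum_{l=q+1}^J\Big(\frac{d\omega}{\rho}\sqrt{\frac lN}\Big)^l\le\frac{C}{N^{(q+1)/2}}\sum_{l\ge1}\frac{l^{(q+1)/2}}{2^{l}}. \tag{11}
$$

In particular $F^*$ is bounded in $L^2$. Hence $|E(X-F^*)|\le4M2^{-J}+C\Pr(\mathcal G^c)^{1/2}$, which is the first bound in (8).

For the second bound, use (11) on $\mathcal G$. The contribution of $\mathcal G^c$ is at most $C\Pr(\mathcal G^c)^{1/4}$, because $X$ and $\mathcal U[f_{q,m}]$ are bounded in $L^4$. ∎

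We apply Lemma A.3 to all entries of $R$, with a common $\delta$ and a small $\varepsilon$. Let $\check\xi=\tilde\xi$ when this is defined and lies in $\Xi$, and let $\check\xi=0$ otherwise. Then $\check\xi=\tilde\xi$ on $\mathcal G$, and

$$
|E\check\xi-\xi|\le e^{-c\lambda_n},\qquad \|\check\xi-\xi-\ell\|_{L^2}\le C/n. \tag{12}
$$

**Lemma A.4.** *For any $R_1$, the sequence $R(\check\xi)$ is stable. At a regular law, $\sqrt n(\check\xi-\xi)\to N(0,\Sigma)$ and $nE\Phi(\check\xi)\to(b^*,\operatorname{tr}\Sigma)$.*

*Proof.* The limit law follows from (12). By (12) and $E|\ell|^4\le C/n^2$, we also have $E|\check\xi-\xi|^2\le C/n$, and $n|\check\xi-\xi|^2$ is uniformly integrable.

Expand $\Phi$ to second order at $\xi$. The remainder is at most $C|x-\xi|^3$ on all of $\Xi$, because $\Phi$ and $\Xi$ are bounded. The linear term has exponentially small mean by (12), which gives stability. At a regular law, uniform integrability gives $nE(\check\xi-\xi)(\check\xi-\xi)^T\to\Sigma$ and $nE|\check\xi-\xi|^3\to0$. ∎

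The last lemma uses the argument of Chapman and Robbins (1951).

**Lemma A.5.** *Let $Q$ be regular.*

1. *For every vector $w$ there are laws $Q^{(n)}\in\mathcal Q$ with parameter $\theta+w/\sqrt n$ whose sample likelihood ratios $\mathcal L_n$ with respect to $Q$ satisfy $E_Q\mathcal L_n^2=O(1)$.*
2. *Let $\xi_n^\dagger$ be bounded statistics whose bias for $\xi$ is $o(n^{-1/2})$ along every sequence in $\mathcal Q$ with parameter tending to $\theta$. Then, for every positive semidefinite $H$,*
$$
\liminf nE_Q(\xi_n^\dagger-\xi)^TH(\xi_n^\dagger-\xi)\ge\operatorname{tr}(H\Sigma).
$$

*Proof.* Let $\chi_s$ be $T1\{|T|\le r\}$, centred under $Q_s$, and let $\Gamma_s=\operatorname{Cov}(T,\chi_s)$. Both $\Gamma_s$ and $\operatorname{Var}\chi_s$ tend to $\Omega_s$ as $r\to\infty$. For large fixed $r$ define

$$
dQ_s^{(n)}/dQ_s=1+\chi_s^T\Gamma_s^{-1}\{m_s(\theta+w/\sqrt n)-m_s(\theta)\}.
$$

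This density is uniformly $1+O(n^{-1/2})$, and under it $T$ has mean $m_s(\theta+w/\sqrt n)$. So $Q^{(n)}\in\mathcal Q$ for large $n$. By independence, $E_Q\mathcal L_n^2\to\exp(w^T\mathcal I_rw)$, where

$$
\mathcal I_r=G^T\operatorname{diag}\{\pi_s\Gamma_s^{-T}\operatorname{Var}(\chi_s)\Gamma_s^{-1}\}G\longrightarrow\mathcal I\quad\text{as }r\to\infty .
$$

This proves part 1.

For part 2 it suffices to take $H=aa^T$. Put $X=\sqrt n\,a^T(\xi_n^\dagger-\xi)$. The bias assumption gives $E_QX(\mathcal L_n-1)\to a^Tw_\xi$, where $w_\xi$ is the $\xi$-part of $w$. By the Cauchy–Schwarz inequality,

$$
\liminf E_QX^2\ge\frac{(a^Tw_\xi)^2}{\exp(w^T\mathcal I_rw)-1}.
$$

Take $w=\epsilon\,\mathcal I^{-1}(0,a^T)^T$. Letting $\epsilon\to0$ and then $r\to\infty$ gives the bound $a^T\Sigma a$. ∎

## Appendix B. Proof of Theorem 3.1

**Existence of $\Pi$.** Let $\theta\in K$, and suppose that $p(\psi',a)=\langle H,R(\psi',a)-R(\xi)\rangle$ is nonnegative on $\Xi$. Since $\alpha$ is inner, $p(\psi,\cdot)\equiv0$. For each $a$, the nonnegative affine function $p(\cdot,a)$ then vanishes at the interior point $\psi$. So $p\equiv0$, and $R(\xi)$ is in the relative interior of $\operatorname{conv}R(\Xi)$.

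It follows that $R(\xi)$ has a relative neighbourhood that is a simplex inside $\operatorname{conv}R(\Xi)$. Each vertex of this simplex is a finite convex combination of points of $R(\Xi)$. Compactness of $K$ now gives the points $x_l$ and the number $\eta$.

**Parts 1 and 2.** The map $F\mapsto\tilde F$ is linear and fixes constants. Hence $\tilde R$ satisfies every affine identity that holds on $R(\Xi)$, and so lies in its affine hull. On $\mathcal G$, both $\|\tilde R-R(\xi)\|$ and $\|R(\tilde\xi)-R(\xi)\|$ are at most $C\varepsilon$. For small $\varepsilon$, Step 3 can therefore be carried out on $\mathcal G$.

Let $E'$ and $\Pr'$ denote expectation and probability given the data. On $\mathcal G$, Rule B gives $E'R(\hat\xi)=R(\tilde\xi)+\Delta=\tilde R$. Rule A gives

$$
E'\hat\xi=\tilde\xi,\qquad E'\hat\psi\hat\alpha^T=\tilde\psi\tilde\alpha^T+D=\tilde M,\qquad E'|\hat\xi-\tilde\xi|^2=2\|D\|_*. \tag{13}
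$$

For affine $R_1$, the matrix $R$ is an affine function of $(\psi,\alpha,\psi\alpha^T)$, so again $E'R(\hat\xi)=\tilde R$. The bias bound follows by applying (8) to the entries of $E'R(\hat\xi)$, which lie in $[-1,1]$.

Define $\Delta=\tilde R-R(\tilde\xi)$ under either rule. By (7), (8), (12) and Taylor's formula, both $\tilde R$ and $R(\tilde\xi)$ equal $R(\xi)+R'(\xi)\ell$ on $\mathcal G$, up to an error of order $1/n$ in $L^1$. Hence $E\|\Delta\|1_{\mathcal G}\le C/n$. The entries of $D$ are entries of $\Delta$. So under either rule, on $\mathcal G$,

$$
E'|\hat\xi-\tilde\xi|^2\le C\|\Delta\|,\qquad {\Pr}'(\hat\xi\ne\tilde\xi)\le C\|\Delta\|^{1/2}.
$$

Thus $E|\hat\xi-\check\xi|^2\le C/n$ and $\Pr(\hat\xi\ne\check\xi)\to0$. Lemma A.4 gives the remaining assertions.

**Part 3, unbounded families.** Let $\hat\psi_{12}\in[-1,1]$ be an entry of $\hat R$ that estimates $\psi_{12}$, and let $b$ be its largest absolute bias over $\mathcal E$. At the point in (C3), all responses have the law of one variable $Y$, with mean $\mu$ and variance $v$. Let $Q$ make all responses independent. Put

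$$
t=2\sqrt{v(4L+1)n},\qquad p=\Pr(Y>t),\qquad \zeta(y)=1\{y>t\}/p-1 .
$$

Then $E\zeta(Y)=0$ and $E|\zeta(Y)|\le2$. Also $\gamma=EY\zeta(Y)=E(Y\mid Y>t)-\mu\ge t/2$ for large $n$.

Define $Q'$ by giving each pair $(Y_{si1k},Y_{si2k})$ the density $1+p\zeta(y)\zeta(y')$ with respect to its law under $Q$. Different pairs and all other responses remain independent. The density is nonnegative because $\zeta(y)\zeta(y')\ge-1/p$, and it preserves both margins.

Under $Q'$ the correlation matrix is $\Psi'\otimes I$, and the only nonzero coordinate of $\psi'$ is $\psi_{12}'=p\gamma^2/v$. By Jensen's inequality $p\gamma^2\le E[(Y-\mu)^2;Y>t]\to0$. Hence $Q'\in\mathcal E$ for large $n$.

There are $nL$ pairs, so the $L^1$ distance between the two sample laws is at most $4pnL$. Since $|\hat\psi_{12}|\le1$,

$$
2b\ge\psi'_{12}-|E_{Q'}\hat\psi_{12}-E_Q\hat\psi_{12}|\ge\frac{pt^2}{4v}-4pnL=pn .
$$

Finally $p\ge\Pr(t<Y\le t+1)$. From the densities and mass functions, this probability is at least $e^{-Ct^2}$ for the normal family and $e^{-Ct\log t}$ for the Poisson family. It is at least $e^{-Ct}$ for the gamma, inverse Gaussian and negative binomial families. In each case $b\ge e^{-C\lambda_n}$.

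**Part 3, binomial with $q\ge1$ trials.** Vary the intercept near the point in (C3), so that the common success probability $z$ covers an interval $[z_0,z_1]\subset(0,1)$. Fix a small $\epsilon>0$. Form a binary array in which each pair above has probabilities

$$
z^2+\epsilon,\quad z(1-z)-\epsilon,\quad z(1-z)-\epsilon,\quad (1-z)^2+\epsilon
$$

for the outcomes $11,10,01,00$. Different pairs and the remaining Bernoulli$(z)$ entries are independent. Let each unit's response be the sum of $q$ independent copies of this array. The resulting law is in $\mathcal E$, with $\psi_{12}=\epsilon/\{z(1-z)\}$.

The expectation $E_z\hat\psi_{12}$ is a polynomial in $z$ of degree at most $qnPL$. So $w(z)=z(1-z)E_z\hat\psi_{12}-\epsilon$ is a polynomial of degree at most $qnPL+2$. It satisfies $w(0)=-\epsilon$, and $|w|\le b$ on $[z_0,z_1]$.

We use Chebyshev's extremal inequality: a polynomial of degree at most $l$ that is bounded by $b$ on $[-1,1]$ is bounded by $b(2|x|)^l$ at every real $x$ with $|x|\ge1$. After an affine change of variable it gives

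$$
\epsilon\le b\{4/(z_1-z_0)\}^{qnPL+2}.
$$

Hence $b\ge e^{-Cn}$. ∎

## Appendix C. Proof of Theorem 3.2

**Part 1.** Let $Q$ be the regular law in question, and put $b=\sup_{\mathcal Q}\|b_n\|\le2$. There is a function $p\ge0$ of the form (3) that is not identically zero. It is bounded and analytic on the connected set $\mathcal A$. So there are a direction $w$ and an integer $l$ such that $p(\alpha+tw)\ge ct^l$ for small $t>0$.

Take $Q^{(n)}$ from Lemma A.5 in this direction. Since $p$ is affine in the entries of $R$, the bias of $p(\hat\alpha)$ is at most $Cb$ under every law in $\mathcal Q$. In particular $E_Qp(\hat\alpha)^2\le CE_Qp(\hat\alpha)\le Cb$. By the Cauchy–Schwarz inequality,

$$
cn^{-l/2}-Cb\le E_{Q^{(n)}}p(\hat\alpha)=E_Q\,p(\hat\alpha)\mathcal L_n\le C\sqrt b .
$$

Hence $b\ge cn^{-l}$.

**Part 2.** The upper bound follows from Lemma A.4. For the lower bound, let $x$ and $y$ be coordinates of $\xi$ whose product is an entry of $R$. Then

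$$
|E(\hat x-x)(\hat y-y)|=|(E\hat x\hat y-xy)-x(E\hat y-y)-y(E\hat x-x)|\le3\|b_n(Q)\|. \tag{14}
$$

For AR(1) with $L\ge3$ this applies to $x=y=\alpha$.

We use Le Cam's two-point method. Let $Q$, $Y$ and $v$ be as in Appendix B. Choose a bounded $\zeta$ with $E\zeta(Y)=0$ and $EY\zeta(Y)=\sqrt v$, for example a multiple of $1\{y>\mu\}-\Pr(Y>\mu)$. With $a=c_1/\sqrt n$, let $Q'$ give each period of each unit, independently, the density

$$
1+\sum_{k<k'}a^{k'-k}\zeta(y_k)\zeta(y_{k'})
$$

with respect to its law under $Q$. The margins are unchanged and the correlation matrix is $I\otimes R_1(a)$. So $Q'\in\mathcal E$ for large $n$.

The chi-squared divergence between the sample laws is at most $(1+Ca^2)^{nP}-1$, which is at most $1$ for small $c_1$. Their total variation distance is then at most $1/2$. Since $\hat\alpha^2+(\hat\alpha-a)^2\ge a^2/2$,

$$
E_Q\hat\alpha^2+E_{Q'}(\hat\alpha-a)^2\ge a^2/4 .
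$$

By (14), $\sup_{\mathcal E}\|b_n\|\ge a^2/24=c_1^2/(24n)$. ∎

## Appendix D. Proof of Theorem 3.3

**Part 1.** Take finitely many $x_l\in\Xi$ and $w_l\ge0$. Let $\hat\xi=x_l$ with probability $w_l/n$, independently of the data, and let $\hat\xi=\check\xi$ otherwise. By Lemma A.4 this sequence is stable, and

$$
nE\Phi(\hat\xi)\to(b^*,\operatorname{tr}\Sigma)+\sum_lw_l\Phi(x_l).
$$

These limits are dense in $(b^*,\operatorname{tr}\Sigma)+\mathcal C$.

Conversely, let $\hat\xi$ be stable. Let $p$ be a linear functional of $\Phi$ with $p\ge0$ on $\Xi$, and put $H=\frac12\nabla^2p(\xi)$. The same functional takes the value $\operatorname{tr}(H\Sigma)$ at $(b^*,\operatorname{tr}\Sigma)$. By the separation theorem for closed convex cones, it suffices to show that

$$
\liminf nE_Qp(\hat\xi)\ge\operatorname{tr}(H\Sigma). \tag{15}
$$

Since $p(\xi)=0$, the gradient of $p$ vanishes at $\xi$ and $H$ is positive semidefinite. For small $r>0$ put $\xi^\dagger=\xi+(\hat\xi-\xi)1\{|\hat\xi-\xi|\le r\}$, with $\xi$ fixed at its value under $Q$. Taylor's formula and $p\ge0$ give

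$$
p(\hat\xi)\ge(\xi^\dagger-\xi)^TH(\xi^\dagger-\xi)-Cr|\hat\xi-\xi|^2 .
$$

Under any law in $\mathcal Q$ with correlation parameter within $r/2$ of $\xi$, stability and Markov's inequality give $\Pr(\xi^\dagger\ne\hat\xi)=O(1/n)$. So $\xi^\dagger$ has bias $O(1/n)$ uniformly over those laws, and Lemma A.5 applies. It yields $\liminf nE_Qp(\hat\xi)\ge\operatorname{tr}(H\Sigma)-Cr$. Letting $r\to0$ proves (15).

**Part 2.** Let $O$ be obtained from a singular value decomposition of $\Sigma_{\psi\alpha}$ by replacing each singular value by one. Then

$$
H=\begin{pmatrix}I&O\\O^T&I\end{pmatrix}
$$

is positive semidefinite, and $\operatorname{tr}(H\Sigma)=\operatorname{tr}\Sigma+2\|\Sigma_{\psi\alpha}\|_*$. By (14), $E(\hat\psi-\psi)(\hat\alpha-\alpha)^T=o(1/n)$. Hence

$$
nE|\hat\xi-\xi|^2=nE(\hat\xi-\xi)^TH(\hat\xi-\xi)+o(1),
$$

and Lemma A.5 gives the lower bound.

For attainment, (13) and Lemma A.4 give

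$$
nE|\hat\xi-\xi|^2=\operatorname{tr}\Sigma+2E\|nD\|_*1_{\mathcal G}+o(1).
$$

It remains to prove that $nD1_{\mathcal G}\to-\Sigma_{\psi\alpha}$ in $L^1$. Let $F(\psi',a)=(\psi'-\psi)(a-\alpha)^T$. Its entries are affine in those of $R$, so (8) applies to them. By linearity,

$$
D=\tilde F-(\tilde\psi-\psi)(\tilde\alpha-\alpha)^T .
$$

The quadratic Taylor polynomial of $F\circ\xi_W$ at $m$ is $\Lambda_\psi(t-m)(t-m)^T\Lambda_\alpha^T$, where $\Lambda_\psi$ and $\Lambda_\alpha$ are the corresponding rows of $\Lambda$. Let $\hat\Omega_s$ be the unbiased sample covariance matrix of the $T_{si}$. A direct calculation from (5) gives

$$
\mathcal U[(t-m)(t-m)^T]=(\bar T-m)(\bar T-m)^T-\operatorname{diag}(\hat\Omega_s/N_s).
$$

Apply (8) with $q=2$ to $\tilde F$, and (12) to $\tilde\psi$ and $\tilde\alpha$. The terms that are quadratic in $\bar T-m$ cancel. On $\mathcal G$ we are left with

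$$
nD=-\Lambda_\psi\operatorname{diag}(n\hat\Omega_s/N_s)\Lambda_\alpha^T+O_{L^1}(n^{-1/2}).
$$

The matrix $\Lambda$ is bounded, $W\to W_0$ in probability, and $\operatorname{diag}(n\hat\Omega_s/N_s)\to W_0^{-1}$ in $L^1$. At $W=W_0$ we have $\Lambda W_0^{-1}\Lambda^T=\mathcal I^{-1}$. The required convergence follows.

**Part 3.** Let $\mathcal T$ be the closed convex cone generated by the matrices $R(x)-R(\xi)$, $x\in\Xi$. By part 1, the infimum in question is $\inf_{M\in\mathcal T}\|b^*+M\|$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are dual, so by the minimax theorem this equals

$$
\max\{\langle H,b^*\rangle:\ \|H\|_1\le1,\ p_H\ge0\text{ on }\Xi\},\qquad p_H(x)=\langle H,R(x)-R(\xi)\rangle .
$$

Let $H$ be feasible. The affine function $p_H(\cdot,\alpha)$ is nonnegative and vanishes at $\psi$, so it vanishes identically. For each $\psi'$, the point $\alpha$ then minimizes $p_H(\psi',\cdot)$, so $\partial_ap_H(\psi',\alpha)=0$. Thus only the $\alpha\alpha$ entry of the Hessian of $p_H$ at $\xi$ can be nonzero. With $p(a)=p_H(\psi,a)$, this gives

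$$
\langle H,b^*\rangle=\tfrac12p''(\alpha)\Sigma_{\alpha\alpha}.
$$

The entries of $R(\psi,a)$ are $a^l$ and $\psi_{jj'}a^l$, with $|\psi_{jj'}|\le1$. Hence $p(a)=\sum_{l=1}^{L-1}c_l(a^l-\alpha^l)$ with $\sum_l|c_l|\le1$. Conversely, every nonnegative polynomial of this kind arises from a feasible $H$ supported on one diagonal block. The maximum is therefore $\gamma_L(\alpha)\Sigma_{\alpha\alpha}$.

For $L=3$ the admissible polynomials are $c(a-\alpha)^2$ with $0\le c(1+2|\alpha|)\le1$. So $\gamma_3(\alpha)=1/(1+2|\alpha|)$, and these polynomials remain admissible for larger $L$. ∎
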